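\documentclass[reqno]{amsart}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CostN}{\cC_{\cN}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\oX}{\overline{X}}
\newcommand{\ox}{\overline{x}}
\newcommand{\tW}{\widetilde{W}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\ran}{range}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The constructive cost bound for shallow networks]
{A short proof of the constructive $\cL^2$ cost bound for shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Chen and Mu\~noz Ewald which
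bounds the $\cL^2$ cost of an explicit shallow ReLU network by a multiple of the
noise-to-signal ratio $\delta_P$ of the training data. The output layer of their network
reads only hidden units that are active on the data, so the network agrees there with a
linear map which sends each class mean to its label. This gives the cost exactly, with no
minimization and with weaker conditions on the bias. For equal input and output
dimensions, we recover their least squares formula by completing a square. We also show
that the corresponding parameters are in general not a local minimum, and we determine
the correct local minimum value.
\end{abstract}

\maketitle

\section{Introduction}

The weights and biases of a neural network are usually found by gradient descent, which
gives little information on what they mean. For classification problems, one can instead
try to read off good parameters from the geometry of the data. Chen and Mu\~noz Ewald
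\cite{CE} did this for shallow networks
\begin{equation}\label{eq-net}
    f(x)=W_2\,\sigma(W_1x+b_1)+b_2
\end{equation}
with ReLU activation $\sigma$ and layers of dimensions $(M,M,Q)$, where $Q\leq M$ is the
number of classes. Let $\oX$ be the matrix of class means, $\Pen[\oX]$ its Penrose
inverse, $\Delta X_0$ the matrix of deviations of the $N$ training inputs from their
class means, and $Y$ the matrix of labels. Their main result, \cite[Theorem 3.1]{CE},
exhibits parameters $W_i^*,b_i^*$ whose root mean square cost satisfies
\begin{equation}\label{eq-intro}
    \cC[W_i^*,b_i^*]\leq\frac1{\sqrt N}\|Y\Pen[\oX]\Delta X_0\|_{\cL^2}
    \leq\|Y\|_{op}\,\delta_P\,,
\end{equation}
where $\delta_P$ is the largest norm of a column of $\Pen[\oX]\Delta X_0$.

The proof in \cite[Section 5]{CE} reaches the first inequality in five steps. The hidden
layer is split into a signal block and a noise block, which are separated in the cost by
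the triangle inequality. A positive bias makes the signal block affine. A linear system
is solved for $W_2$. A negative bias, matched to the size of the noise, makes $\sigma$
annihilate the noise block. Finally, the remaining expression is minimized over $b_2$,
using that the deviations sum to zero.

Our proof keeps only the second step. The matrix $W_2^*$ vanishes on the noise block, so
it does not matter what $\sigma$ does there. Hence, on a ball containing the data,
\begin{equation}\label{eq-intro-lin}
    f(x)=Y\Pen[\oX]\,x\,.
\end{equation}
This linear map sends each class mean to its label, and \eqref{eq-intro} follows. In
Theorem \ref{thm-main}, we obtain in this way the full statement, for the same network,
with equality in the first step of \eqref{eq-intro}. The negative bias, which is central
to the argument in \cite{CE}, may be replaced by an arbitrary one.

The other theorems of \cite{CE} can be treated briefly as well, although they need
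corrections. None of this is used for the main theorem. In Theorem \ref{thm-square}, we
derive the formulas and bounds of \cite[Theorem 3.2]{CE}, for $M=Q$, from one quadratic
identity. The assertion of local minimality made there fails in general, and we prove a
corrected version. In Corollary \ref{cor-metric}, we obtain the metric interpretation of
\cite[Theorem 3.3]{CE} on an explicit set of test inputs, and in Corollary
\ref{cor-trunc}, the corrected form of \cite[Theorem 3.5]{CE}.

\subsection{Related work}
It is well known that large biases let a ReLU network reproduce an affine map on a finite
data set. Yun, Sra and Jadbabaie \cite[proof of Theorem 1, Step 1]{YSJ} used this to turn
the affine least squares fit into a local minimum, and He, Wang and Tao \cite{HWT}
extended their construction to vector outputs and arbitrary depth. Applied to the map
\eqref{eq-intro-lin}, this device already bounds the infimum of the cost as in
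\eqref{eq-intro}, though by way of a different network, all of whose hidden units are
active. Our argument for local minimality in Theorem \ref{thm-square} is theirs.

The optimal affine classifier for the square loss, including its bias, is described in
terms of class means and covariances by Webb and Lowe \cite{WL}. The quadratic identity
\eqref{eq-square} is a version of the decompositions in Han, Papyan and Donoho
\cite[Theorems 1 and 2]{HPD}. It is also a linear instance of the principle that input
noise acts as a Tikhonov penalty \cite{Bi}.

\subsection{Related work by Chen and Mu\~noz Ewald}
The parameters and the bound are due to \cite{CE}, and we know of no other published
proof of that theorem. The closest precedent for our argument is \cite[Section 7]{CE},
where the vanishing of $W_2^*$ on the noise block is used to evaluate the trained network
on test inputs. It is not used for the cost bound, and our observation is that it
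replaces most of the proof of that bound. The coordinates $\oX^{-1}x$, in which we work
for $M=Q$, appear as barycentric coordinates in the sequel \cite{CEdeep} on deep
networks.

\subsection{Outline of paper}
Section \ref{sec-model} fixes the notation, Section \ref{sec-results} states the results,
and Section \ref{sec-example} illustrates them on four data points. Theorem
\ref{thm-main} is proved in Section \ref{sec-prf-main}, and Theorem \ref{thm-square} in
Section \ref{sec-prf-square}. The proofs use only elementary linear algebra.

\section{Definition of the mathematical model}
\label{sec-model}

We work in the setting of \cite{CE}, with lighter notation. The network is
\eqref{eq-net}, where $W_1\in\R^{M\times M}$, $b_1\in\R^M$, $W_2\in\R^{Q\times M}$,
$b_2\in\R^Q$, and $\sigma$ applies $a\mapsto\max\{0,a\}$ to each entry. We write
$|\cdot|$ for the Euclidean norm, $\|A\|_{\cL^2}^2=\tr(AA^T)$, and
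$u_n=(1,\dots,1)^T\in\R^n$.

For $j=1,\dots,Q$, the $j$-th class consists of inputs
$x_{j,1},\dots,x_{j,N_j}\in\R^M$ with the common label $y_j\in\R^Q$. The matrix
$Y:=[y_1\cdots y_Q]$ is invertible. We set
\begin{equation}
    N:=\sum_jN_j\,,\quad
    \ox_j:=\frac1{N_j}\sum_ix_{j,i}\,,\quad
    \Delta x_{j,i}:=x_{j,i}-\ox_j\,,\quad
    \rho:=\max_{j,i}|x_{j,i}|\,.
\end{equation}
The matrices $X_0$, $\Delta X_0$ and $Y^{ext}$ have $N$ columns, indexed by $(j,i)$ and
equal to $x_{j,i}$, $\Delta x_{j,i}$ and $y_j$, respectively.

As in \cite{CE}, where it is called $\overline{X_0^{red}}$, the matrix
$\oX:=[\ox_1\cdots\ox_Q]$ is assumed to have rank $Q$. Its Penrose inverse and the
orthoprojector onto its range are
\begin{equation}
    \Pen[\oX]:=(\oX^T\oX)^{-1}\oX^T\,,\qquad P:=\oX\Pen[\oX]\,.
\end{equation}
From these definitions, the matrix $\tW:=Y\Pen[\oX]P=Y\Pen[\oX]$ satisfies
\begin{equation}\label{eq-tW}
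    \tW P=\tW\,,\qquad \tW\oX=Y\,.
\end{equation}
Finally, the cost and the noise-to-signal ratio are
\begin{equation}\label{eq-cost}
    \cC[W_i,b_i]:=\Big(\frac1N\sum_{j,i}|f(x_{j,i})-y_j|^2\Big)^{1/2}\,,\qquad
    \delta_P:=\max_{j,i}\big|\Pen[\oX]P\Delta x_{j,i}\big|\,.
\end{equation}
We write $\inf\cC$ for the optimal cost, since we do not need it to be attained.

\section{Statement of Main Results}
\label{sec-results}

\subsection{Upper bound on the cost for \texorpdfstring{$M\geq Q$}{M >= Q}}

Let $R\in O(M)$ be any orthogonal matrix for which $P_R:=RPR^T$ is diagonal. Then $P_R$
is the projector onto a set $I\subset\{1,\dots,M\}$ of $Q$ coordinates. These form the
signal block, and the other coordinates form the noise block.

\begin{theorem}\label{thm-main}
Let $Q\leq M$, and let $b_1^*\in\R^M$ be any vector with $(b_1^*)_k\geq\rho$ for all
$k\in I$. Set
\begin{equation}\label{eq-params}
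    W_1^*=R\,,\qquad W_2^*=\tW R^T\,,\qquad b_2^*=-W_2^*P_Rb_1^*\,.
\end{equation}
Then
\begin{equation}\label{eq-main}
    \inf\cC\;\leq\;\cC[W_i^*,b_i^*]
    \;=\;\frac1{\sqrt N}\|Y\Pen[\oX]P\Delta X_0\|_{\cL^2}
    \;\leq\;\|Y\|_{op}\,\delta_P\,.
\end{equation}
\end{theorem}

Theorem 3.1 of \cite{CE} is the special case in which the entries of $b_1^*$ equal a
constant $\beta_1\geq2\rho$ on $I$, and $-\max_{j,i}|\Delta x_{j,i}|$ off $I$.

Geometrically, the bias moves the data into the region
\begin{equation}
    \Omega:=\{x\in\R^M \mid (Rx+b_1^*)_k\geq0\text{ for all }k\in I\}\,,
\end{equation}
on which no unit of the signal block is cut off. Units of the noise block may switch on
and off inside $\Omega$, but their outgoing weights are zero.

\subsection{Degenerate local minimum in the case \texorpdfstring{$M=Q$}{M=Q}}

Here $\oX$ is invertible and $\tW=Y\oX^{-1}$. Following \cite{CE}, we give all classes
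the same weight. Let $\cN$ be the diagonal $N\times N$ matrix with entry $N_j$ at the
index $(j,i)$, let $\|A\|_{\cL^2_\cN}^2:=\tr(A\cN^{-1}A^T)$, and let
\begin{equation}
    \CostN[W_i,b_i]:=\Big(\sum_j\frac1{N_j}\sum_i|f(x_{j,i})-y_j|^2\Big)^{1/2}\,.
\end{equation}
We define
\begin{equation}
    \Delta_1:=\oX^{-1}\Delta X_0\,,\qquad D:=\Delta_1\cN^{-1}\Delta_1^T\,,\qquad
    H:=D(\Id+D)^{-1}\,.
\end{equation}
The first two are called $\Delta_1^{rel}$ and $\Delta_2^{rel}$ in \cite{CE}. Let
$\lambda\geq0$ be the least eigenvalue of $D$. With $u:=u_Q$, we set
\begin{equation}
    \gamma:=\frac{|YHu|^2}{u^THu}\quad\text{if }Du\neq0\,,\qquad
    \gamma:=0\quad\text{if }Du=0\,.
\end{equation}

\begin{theorem}\label{thm-square}
Let $M=Q$. Then $S:=X_0\cN^{-1}X_0^T$ is invertible, and the transpose of
$\cP:=\cN^{-1}X_0^TS^{-1}X_0$ is an orthoprojector for the inner product
$v^T\cN^{-1}w$ on $\R^N$. Moreover:
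\begin{enumerate}
\item[(i)] For $\beta_1>\rho$, the parameters
\begin{equation}\label{eq-params2}
    W_1^\circ=\Id\,,\quad b_1^\circ=\beta_1u\,,\quad
    W_2^\circ=Y\oX^TS^{-1}\,,\quad b_2^\circ=-W_2^\circ b_1^\circ
\end{equation}
satisfy
\begin{gather}
    \CostN[W_i^\circ,b_i^\circ]=\|Y^{ext}(\Id-\cP)\|_{\cL^2_\cN}
    =\|YH^{1/2}\|_{\cL^2}\,,\label{eq-value}\\
    \frac{\|Y\Delta_1\|_{\cL^2_\cN}}{\sqrt{1+Q\delta_P^2}}
    \leq\CostN[W_i^\circ,b_i^\circ]
    \leq\frac{\|Y\Delta_1\|_{\cL^2_\cN}}{\sqrt{1+\lambda}}\,,\label{eq-twosided}\\
    \|W_2^\circ-\tW\|_{op}\leq Q\delta_P^2\,\|Y\|_{op}\|\oX^{-1}\|_{op}\,.
    \label{eq-Wdiff}
\end{gather}
\item[(ii)] If $W_1$ is invertible and all $W_1x_{j,i}+b_1$ have non-negative entries,
then
\begin{equation}\label{eq-truemin}
    \min_{W_2,b_2}\CostN[W_i,b_i]^2=\|YH^{1/2}\|_{\cL^2}^2-\gamma\,,
\end{equation}
independently of $W_1,b_1$. If the entries are positive, each minimizer gives a local
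minimum of $\CostN$ in all parameters. The point \eqref{eq-params2} is a local minimum if
and only if $Du=0$.
\item[(iii)] The values \eqref{eq-value} and \eqref{eq-truemin} do not change under
$X_0\to KX_0$, $K\in GL(Q)$.
\end{enumerate}
\end{theorem}

The upper bound in \eqref{eq-twosided} takes the form stated in \cite{CE} if one writes
$(1+\lambda)^{-1/2}=1-C_0\delta_P^2$. As there, $C_0\geq0$ depends on the data, and it is
positive when $D$ is invertible. Part (ii) departs from \cite[Theorem 3.2]{CE}, where
\eqref{eq-params2} is asserted to be a local minimum for all data.

\subsection{Geometric interpretation}

By \eqref{eq-tW} and the invertibility of $Y$, the map $\tW$ is injective on $\ran(P)$.
Thus $d(x,x'):=|\tW(x-x')|$ is a metric on $\ran(P)$. Let $f^*$ denote the network of
Theorem \ref{thm-main}.

\begin{corollary}\label{cor-metric}
For $x\in\Omega$ and all $j$, we have $|f^*(x)-y_j|=d(Px,\ox_j)$. Hence the labels
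nearest to $f^*(x)$ are those of the class means nearest to $Px$ in the metric $d$.
\end{corollary}

\begin{proof}
By \eqref{eq-linear} below and \eqref{eq-tW}, $f^*(x)-y_j=\tW(Px-\ox_j)$.
\end{proof}

In \cite[Theorem 3.3]{CE} the identity is stated on all of $\R^M$, but some restriction
is necessary. For $x=-tR^Tu_M$ and large $t$, we have $f^*(x)=b_2^*$, whereas
$d(Px,\ox_j)\to\infty$ as $t\to\infty$.

\subsection{Dependence on truncation}

Let $M=Q$ and $W_1\in GL(Q)$. The truncation map of \cite{CE} is
$\tau(x):=W_1^{-1}(\sigma(W_1x+b_1)-b_1)$.

\begin{corollary}\label{cor-trunc}
If the class means of the points $\tau(x_{j,i})$ are linearly independent, then
\eqref{eq-truemin} holds with no sign condition, with $H$ and $\gamma$ computed from
these points.
\end{corollary}

\begin{proof}
The vector $W_1\tau(x)+b_1=\sigma(W_1x+b_1)$ has non-negative entries. Therefore
$f\circ\tau=f$, and Theorem \ref{thm-square}(ii) applies to the data $\tau(x_{j,i})$.
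\end{proof}

\section{An example}
\label{sec-example}

Let $M=Q=2$ and $Y=\Id$, and let the $j$-th class consist of the two points
$(1\pm\epsilon)e_j$, where $\epsilon>0$ and $e_1,e_2$ is the standard basis. Then
$\oX=\Id$ and $\delta_P=\epsilon$. The network of Theorem \ref{thm-main} has cost
$\epsilon$, so the last inequality in \eqref{eq-main} is an equality.

Next, $D=\epsilon^2\Id$ and $H=h\Id$, where $h:=\epsilon^2/(1+\epsilon^2)$. The network
\eqref{eq-params2} acts on the data as $x\mapsto(1-h)x$. If we add $tu$ to its output
bias, direct evaluation gives
\begin{equation}
    \CostN^2=2h-4ht+4t^2\,,
\end{equation}
so $t=0$ is not a local minimum. Here $\gamma=h$, and the local minimum of $\CostN$ given
by \eqref{eq-truemin} is $\sqrt h$. It is smaller than \eqref{eq-value} by the factor
$1/\sqrt2$, however small $\delta_P$ is. The discrepancy arises in the minimization over
$b_2$ in \cite[Section 6]{CE}. The vector $Y^{ext}(\Id-\cP)\cN^{-1}u_N$ in the term
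linear in $b_2$ is found there to vanish, while it equals $YHu$.

\section{Proof of Theorem \ref{thm-main}}
\label{sec-prf-main}

By \eqref{eq-tW}, we have $W_2^*P_R=\tW PR^T=W_2^*$. For $x\in\Omega$, the activation
leaves the coordinates of $Rx+b_1^*$ in $I$ unchanged, and $P_R$ discards the others.
Therefore,
\begin{equation}\label{eq-linear}
    f^*(x)=W_2^*P_R\big(\sigma(Rx+b_1^*)-b_1^*\big)=W_2^*P_RRx=\tW x
    \qquad(x\in\Omega)\,.
\end{equation}
Every training input lies in $\Omega$, because
$|(Rx_{j,i})_k|\leq|x_{j,i}|\leq\rho\leq(b_1^*)_k$ for $k\in I$. Since $\tW\ox_j=y_j$,
it follows that
\begin{equation}
    f^*(x_{j,i})-y_j=\tW(x_{j,i}-\ox_j)=Y\Pen[\oX]P\Delta x_{j,i}\,.
\end{equation}
These vectors are the columns of $Y\Pen[\oX]P\Delta X_0$, and each has norm at most
$\|Y\|_{op}\delta_P$. Taking the root mean square of their norms gives \eqref{eq-main}.
\qed

\begin{remark}
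The proof uses neither the values of $\sigma$ on negative numbers nor the fact that the
$\ox_j$ are averages. Thus Theorem \ref{thm-main} holds for every entrywise activation
equal to the identity on $[0,\infty)$, and with any linearly independent vectors in place
of the class means.
\end{remark}

\section{Proof of Theorem \ref{thm-square}}
\label{sec-prf-square}

Let $G:=(\Id+D)^{-1}=\Id-H$. The deviations sum to zero in each class, so
\begin{equation}\label{eq-moments}
    S=\oX(\Id+D)\oX^T\,,\qquad Y^{ext}\cN^{-1}X_0^T=Y\oX^T\,.
\end{equation}
In particular, $S$ is invertible. From its definition, $\cP^2=\cP$ and $\cP\cN^{-1}$ is
symmetric, which is the assertion about $\cP^T$.

Suppose that all $W_1x_{j,i}+b_1$ have non-negative entries. Then the network acts on
the data as $x\mapsto V\oX^{-1}x+c$, where
\begin{equation}\label{eq-Vc}
    V=W_2W_1\oX\,,\qquad c=W_2b_1+b_2\,.
\end{equation}
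Its error at $x_{j,i}$ is $(Ve_j+c-y_j)+V\oX^{-1}\Delta x_{j,i}$, and the second summand
has mean zero in each class. Hence, with $Y_c:=Y-cu^T$, the squared cost $\CostN^2$
equals
\begin{align}
    F(V,c)&:=\|V-Y_c\|_{\cL^2}^2+\tr(VDV^T)\nonumber\\
    &\phantom{:}=\|(V-Y_cG)G^{-1/2}\|_{\cL^2}^2+\|Y_cH^{1/2}\|_{\cL^2}^2\,.
    \label{eq-square}
\end{align}
Indeed, both lines expand to $\tr(VG^{-1}V^T)-2\tr(VY_c^T)+\tr(Y_cY_c^T)$.

To prove (i), note that \eqref{eq-moments} gives $W_2^\circ=YG\oX^{-1}$ and
$W_2^\circ X_0=Y^{ext}\cP$. Since $\beta_1>\rho$, all $x_{j,i}+b_1^\circ$ have positive
entries. So the network \eqref{eq-params2} has the output matrix $W_2^\circ X_0$ and
corresponds to $(V,c)=(YG,0)$, and \eqref{eq-value} follows from \eqref{eq-square}. As
$\tr D\leq Q\delta_P^2$, the eigenvalues of $D$ lie in $[\lambda,Q\delta_P^2]$, whence
\begin{equation}
    (1+Q\delta_P^2)^{-1}D\leq H\leq(1+\lambda)^{-1}D\,.
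\end{equation}
Together with $\tr(YDY^T)=\|Y\Delta_1\|_{\cL^2_\cN}^2$, this gives \eqref{eq-twosided}.
The bound \eqref{eq-Wdiff} follows from $W_2^\circ-\tW=-YH\oX^{-1}$ and
$\|H\|_{op}\leq Q\delta_P^2$.

To prove (ii), observe that for invertible $W_1$, \eqref{eq-Vc} is a linear bijection
$(W_2,b_2)\mapsto(V,c)$. We therefore have to minimize $F$. The choice $V=Y_cG$ removes
the first term of \eqref{eq-square}, and leaves
\begin{equation}
    \|Y_cH^{1/2}\|_{\cL^2}^2=\|YH^{1/2}\|_{\cL^2}^2-2c^TYHu+(u^THu)|c|^2\,.
\end{equation}
If $Du=0$, then $Hu=0$, and this does not depend on $c$. Otherwise $Hu\neq0$, so that
$u^THu>0$ and $\gamma>0$, because $H\geq0$ and $Y$ is invertible. The minimum is then
attained at $c=YHu/(u^THu)$. In both cases we obtain \eqref{eq-truemin}.

If the entries of all $W_1x_{j,i}+b_1$ are positive, they remain so for nearby
parameters, whose squared cost is thus at least $\min F$. So each minimizer gives a local
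minimum. This includes \eqref{eq-params2} when $Du=0$. When $Du\neq0$, we have
$F(YG,0)=\min F+\gamma>\min F$. Since $F$ is convex, $(YG,0)$ is then not a local minimum
of $F$, and \eqref{eq-params2} is not a local minimum even in the variables $W_2,b_2$.

Finally, $(K\oX)^{-1}K\Delta X_0=\Delta_1$, so $D$, $H$ and $\gamma$ do not change under
$X_0\to KX_0$. This proves (iii).
\qed

\end{document}
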